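# Howard's Policy Iteration is Subexponential for Markov Decision Problems with Few Distinct Rewards and Few Stochastic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Kalyanakrishnan (2025) proved that Howard's Policy Iteration (HPI) takes subexponentially many iterations on $n$-state deterministic Markov Decision Problems (MDPs) with rewards of fixed bit-size, whatever the discount factor. We relax both hypotheses, and we determine the worst case up to polylogarithmic factors in the exponent. Suppose that, up to a shift, each reward is a combination of $d$ arbitrary real numbers with $b$-bit coefficients. Suppose also that each policy has at most $n+r$ transitions of positive probability, these probabilities being arbitrary. With two actions per state, the worst-case number of iterations is
$$\exp\Big(\widetilde\Theta\big(\min\{n,\ (nbh^2)^{1/3}+bh\}\big)\Big),\qquad h=d(r+1).$$
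The upper bound extends to $k$ actions at the cost of a factor $k^{r+1}$. On deterministic MDPs with $q\le n$ distinct real rewards, the exponent is $n^{1/3}q^{2/3}$. For $b$-bit rewards it is $(nb)^{1/3}+b$, which improves the known upper and lower bounds.

## 1 Introduction

A Markov Decision Problem (MDP) $M=(S,A,T,R,\gamma)$ describes an agent that moves among a set $S$ of $n\ge2$ states by choosing from a set $A$ of $k\ge 2$ actions (Puterman 1994). Action $a$ at state $s$ earns the reward $R(s,a)\in\mathbb R$ and leads to $s'$ with probability $T(s,a,s')$. The MDP is *deterministic* (a DMDP) if each of these probabilities is $0$ or $1$. For a discount factor $\gamma\in[0,1)$, the value of a policy $\pi:S\to A$ is
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s^t,a^t)\ \Big|\ s^0=s\Big].$$
The task is to find an optimal policy $\pi^\star$, whose value $V^\star$ is the largest at every state.

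Howard's Policy Iteration (HPI) (Howard 1960) repeatedly evaluates a policy and then switches all states to greedy actions. It is fast in practice, yet it can need exponentially many iterations, even on DMDPs (Zhong and Ye 2026). One would therefore like to know which features of an MDP rule out such behaviour. Mukherjee and Kalyanakrishnan (2025) identified one. On a DMDP whose rewards can be scaled and shifted to $b$-bit integers, HPI visits at most
$$nk\cdot\exp\Big(O\big(\sqrt{nb}\,\log\tfrac nb+b\big)\Big)\tag{1}$$
policies, for every $\gamma$.

Bound (1) does not apply if the rewards are $1$, $\sqrt2$ and $\sqrt3$, or if a single transition is stochastic. Its authors ask whether it extends to classes between DMDPs and MDPs, and whether its dependence on $n$ and on $b$ can be improved. This paper answers these questions.

### 1.1 Reward structure and branching

We say that $R$ is **$(d,b)$-structured** if there are real numbers $\beta,\theta_1,\dots,\theta_d$ such that for all $s,a$,
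$$R(s,a)=\beta+\sum_{i=1}^d\theta_i\,\nu_i(s,a),\qquad \nu_i(s,a)\in\{0,1,\dots,2^b-1\}.$$
Nothing is assumed about the sizes or ratios of the $\theta_i$. The case $d=1$ is the hypothesis of (1). Any reward function with $q$ distinct values is $(q-1,1)$-structured. Another example is a real-weighted sum of $d$ discretised quantities, such as time and energy.

The **branching** of $M$ is
$$\sum_{s\in S}\max_{a\in A}\big(|\{s':T(s,a,s')>0\}|-1\big).$$
DMDPs have branching $0$. If $r$ states may toss coins of arbitrary bias and the other states are deterministic, the branching is at most $r$.

For integers $1\le d\le n$, $b\ge1$ and $r\ge0$, let $\mathcal M(n,k,d,b,r)$ be the class of MDPs with $n$ states, $k$ actions, $(d,b)$-structured rewards, branching at most $r$, and any discount factor. Throughout, $\log$ is to base $2$, implied constants are absolute, and
$$h=d(r+1),\qquad B=b+\log n,\qquad u=(nbh^2)^{1/3}+bh.$$

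### 1.2 Bounds and proof sketches

Our main result is the following.

**Theorem 1.1.** *On every MDP in $\mathcal M(n,k,d,b,r)$, the number of policies visited by HPI is at most*
$$k^{r+1}\exp\Big(O\big((nBh^2)^{1/3}\log n+Bh\big)\Big)\ \le\ k^{r+1}\exp\big(O(u\log^{4/3}n)\big).$$

In the setting of (1), this bound is $k\exp(O((nb)^{1/3}\log^{4/3}n+b))$.

The proof counts *losses* $V^\star(s)-V^\pi(s)$. Each iteration shrinks the largest loss by a factor $\gamma$, so it suffices to show that few losses can be told apart at relative precision $1-\gamma$. We cut the deterministic parts of a policy into pieces of length $L$. The endpoints of the pieces can be chosen in $n^{O(n/L+r+1)}$ ways. Two pieces with the same endpoints differ by a vector of $d$ integer polynomials of degree less than $L$. A determinant argument shows that the relevant sums of such differences lie close to a lattice with few points in range. Balancing the two counts produces the cube root.

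A lower bound shows that $u$ is the correct exponent in all four parameters.

**Theorem 1.2.** *Let $n$ exceed a suitable absolute constant. For all $d,b,r$, there are an MDP in $\mathcal M(n,2,d,b,r)$ and a starting policy from which HPI visits*
$$\exp\Big(\Omega\Big(\frac{\min\{u,\ n/\log^2n\}}{\log n}\Big)\Big)$$
*policies. If $d=1$, the rewards lie in $\{0,\dots,2^b-1\}$. If $b=1$, they take at most $2d+2$ values.*

For the proof, we build a binary counter that needs only a sequence of well-separated reward scales. Three sources supply the scales: cancellation along paths, the numbers $\theta_i$, and small transition probabilities. Their contributions multiply.

A 2-action MDP has $2^n$ policies, so the theorems have the following consequence. Here $\widetilde\Theta$ hides powers of $\log n$.

**Corollary 1.3.** *The worst-case number of iterations of HPI on $\mathcal M(n,2,d,b,r)$ is $\exp(\widetilde\Theta(\min\{u,n\}))$. In particular, the following hold for two actions.*

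| Class | Worst-case iterations |
|---|---|
| DMDPs with at most $q$ distinct real rewards, $2\le q\le n$ | $\exp(\widetilde\Theta(n^{1/3}q^{2/3}))$ |
| MDPs with rewards in $\{0,1\}$ and branching at most $r\le n$ | $\exp(\widetilde\Theta(n^{1/3}(r+1)^{2/3}))$ |
| DMDPs with $b$-bit rewards, $b\le n$ | $\exp(\widetilde\Theta((nb)^{1/3}+b))$ |

For the first row, take $b=1$, with $d=q-1$ in Theorem 1.1 and $d=\max\{1,\lfloor q/2\rfloor-1\}$ in Theorem 1.2.

After some background (Section 2) and a review of earlier work (Section 3), we prove Theorem 1.1 in Section 4 and Theorem 1.2 in Section 5.

## 2 Background

This section specifies HPI and isolates the property of it on which the upper bound rests.

### 2.1 Howard's PI

The Q-values of a policy $\pi$ are
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s').$$
HPI replaces $\pi$ by a policy $\pi'$ with $\pi'(s)\in\arg\max_aQ^\pi(s,a)$ for every $s$, keeping $\pi(s)$ whenever it is a maximiser. It stops when $\pi'=\pi$, which happens exactly when $\pi$ is optimal. The policy improvement theorem gives $V^{\pi'}\ge V^\pi$ (Puterman 1994). Shifting the rewards, or scaling them by a positive number, changes no comparison of Q-values.

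### 2.2 Gaps and losses

Define the *gap* $\delta(s,a)=V^\star(s)-Q^{\pi^\star}(s,a)\ge0$ and the *loss* $\ell^\pi(s)=V^\star(s)-V^\pi(s)\ge0$. The Bellman equations give
$$\ell^\pi(s)=\delta(s,\pi(s))+\gamma\sum_{s'}T(s,\pi(s),s')\,\ell^\pi(s').\tag{2}$$
The next fact is standard.

**Lemma 2.1.** *If HPI moves from $\pi$ to $\pi'$, then $\|\ell^{\pi'}\|_\infty\le\gamma\|\ell^\pi\|_\infty$.*

*Proof.* Since $V^{\pi'}\ge V^\pi$, we have
$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))\ge Q^\pi(s,\pi^\star(s))\ge V^\star(s)-\gamma\|\ell^\pi\|_\infty.\qquad\square$$

### 2.3 Threshold discount factors

The proof of (1) bounds a threshold $\gamma_{\mathrm Q}$ above which comparisons of Q-values no longer depend on $\gamma$. No such bound exists for our classes. Fix $\theta\in(0,1)$, and offer a choice between reward $\theta$ now and reward $1$ one step later, all other rewards being $0$. The preferred action changes at $\gamma=\theta$, which may be arbitrarily close to $1$. The same happens with rewards in $\{0,1\}$ and one coin: offer reward $1$ after one step with probability $\theta$, or after two steps with certainty. Our argument therefore works at the given discount factor.

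## 3 Related Work

For general MDPs, Mansour and Singh (1999) bounded the number of iterations of HPI by $O(k^n/n)$, and Fearnley (2010) gave an exponential lower bound. Ye (2011) obtained a bound polynomial in $n$, $k$ and $1/(1-\gamma)$, which Hansen, Miltersen and Zwick (2013) and Scherrer (2016) sharpened. These analyses combine contraction with the gaps $\delta(s,a)$, as we do. Post and Ye (2015) proved that max-gain Simplex is strongly polynomial on DMDPs. Our grouping of losses by their largest term is in the spirit of their argument.

Asadi et al. (2024) bounded strategy iteration on deterministic games with integer rewards of size $W$ by $n^{O(W^{1/4}\sqrt n)}$. Their proof and that of (1) both separate the roots of integer polynomials from $1$. Root separation also underlies bounds on the Blackwell threshold (Grand-Clément and Petrik 2023; Gaubert, Grand-Clément and Katz 2025; Allamigeon et al. 2026). All these bounds depend on the precision of the input. We share with Mukherjee and Kalyanakrishnan (2025) the use of a multiplicity theorem of Borwein, Erdélyi and Kós (1999), which we apply to determinants formed from short paths. The number of random states has previously served as a parameter for other algorithms, notably on simple stochastic games (Gimbert and Horn 2008).

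The closest lower bounds are those of Zhong and Ye (2026) for 2-action DMDPs. They obtain $\exp(\Omega(n))$ iterations with $O(n)$-bit rewards, $\exp(\Omega(n^{1/4}))$ with $O(\log n)$-bit rewards, and $\exp(\Omega((n/\log n)^{1/4}))$ with rewards in $\{0,\dots,88\}$. Theorem 1.2 gives $\exp(\Omega(n^{1/3}/\log n))$ with rewards in $\{0,1\}$.

Two ideas used in Section 5 appear in the work of Zhong and Ye. One is to store a counter in two cycles that take turns to improve. The other is to realise geometrically separated rewards by polynomials laid along paths, with $\gamma\to1$. We give a separate counter, with a full proof, because we need it to accommodate stochastic transitions. Its slowly recovering paths resemble the deceleration lanes of Friedmann (2009), and circuits were earlier simulated by policy iteration by Fearnley and Savani (2015).

## 4 Subexponential Upper Bound

In Section 4.1 we express each loss through the costs of a few deterministic walks. Section 4.2 contains a standalone covering result for polynomials, which Section 4.3 applies to walks. We assemble the proof in Section 4.4. Write $\varepsilon=1-\gamma$, and fix an integer $L$ with $1\le L\le n$, to be chosen at the end.

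### 4.1 Walks and patterns

A pair $(s,a)$ is *deterministic* if it has a single next state, and *stochastic* otherwise. A *walk* $w$ of length $t$ is a sequence of deterministic pairs $(s_0,a_0),\dots,(s_{t-1},a_{t-1})$ in which $(s_i,a_i)$ leads to $s_{i+1}$. Its *cost* is
$$c(w)=\sum_{i<t}\gamma^i\delta(s_i,a_i)=V^\star(s_0)-\gamma^tV^\star(s_t)-\sum_{i<t}\gamma^iR(s_i,a_i),\tag{3}$$
where the second equality follows by telescoping. The *outline* of $w$ consists of $t$, the states $s_0,s_L,s_{2L},\dots$, and the final state $s_t$.

Fix a policy $\pi$ and a state $s$. Consider the digraph of positive-probability transitions of $\pi$ on the set $U$ of states reachable from $s$. *Mark* the following states of $U$:

- the state $s$;
- each state at which $\pi$ is stochastic, together with its successors;
- each state of in-degree at least $2$.

There are at most $r$ stochastic states, with at most $2r$ successors in all. The digraph has at most $|U|+r$ arcs, and every state other than $s$ has an incoming arc. Hence at most $r+1$ states other than $s$ have in-degree at least $2$. In total, at most $4r+2$ states are marked.

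From each marked state $x$ at which $\pi$ is deterministic, follow $\pi$ until a marked state is next reached, and call this walk $w_x$. Each unmarked state has a unique predecessor, so it cannot occur twice, in the same walk or in different walks. Thus the walks are finite. Together with the stochastic pairs, they contain at most $n$ pairs.

The *pattern* of $(\pi,s)$ records $s$, the marked states, and for each marked $x$ either the stochastic action $\pi(x)$ or the outline of $w_x$. Put $c_x=\delta(x,\pi(x))$ in the first case and $c_x=c(w_x)$ in the second.

**Lemma 4.1.** *There are at most $k^rn^{O(n/L+r+1)}$ patterns. For each pattern there are numbers $\mu_x\ge0$ such that every $(\pi,s)$ with that pattern satisfies*
$$\ell^\pi(s)=\sum_{x\text{ marked}}\mu_xc_x.$$

*Proof.* A pattern is specified by at most $r$ actions and $O(n/L+r+1)$ states and lengths. By (2), the vector $\ell$ of losses at marked states satisfies $\ell=c+\Pi\ell$ for the following matrix $\Pi$. If $x$ is stochastic, row $x$ is $\gamma T(x,\pi(x),\cdot)$. Otherwise, row $x$ has the entry $\gamma^t$ at the final state of $w_x$, where $t\ge1$ is the length of $w_x$, and zeros elsewhere. So $\Pi$ is determined by the pattern, is nonnegative, and has row sums at most $\gamma$. Take $\mu$ to be row $s$ of $\sum_{j\ge0}\Pi^j$. $\square$

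### 4.2 Covering sums of polynomial values

This subsection makes no reference to MDPs. The *height* of a polynomial $P$ is the largest absolute value of a coefficient, and $\|P\|_1$ is the sum of these absolute values. We use one external result.

**Theorem 4.2** (Borwein, Erdélyi and Kós 1999). *There is an absolute constant $C_0$ such that every polynomial $\sum_{j=0}^ma_jx^j$ with all $|a_j|\le1$ and $a_0\ne0$ has at most $C_0\sqrt{m(1-\ln|a_0|)}$ zeros at $1$.*

Consider a nonzero integer polynomial of degree at most $m$ and height at most $H$. Dividing it by $H$ and by a power of $x$, we see that its order of vanishing at $1$ is at most
$$C_0\sqrt{m\log(2H)}.\tag{4}$$

**Lemma 4.3.** *Let $1\le d,L\le n$. There is an integer $Z\ge2n$, depending only on $n,d,b,L$, with*
$$\log Z=O\big(dB+d\sqrt{(L-1)B}\,\log n\big)$$
*and the following property. Let $\theta\in\mathbb R^d$, $\gamma=1-\varepsilon\in[0,1)$ and $D>0$. Let $\mathcal V$ be the set of $v\in\mathbb Z[x]^d$ whose entries have degree less than $L$ and height less than $2^b$, and which satisfy $|\langle\theta,v(\gamma)\rangle|\le2D$. Then the set of all sums*
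$$\sum_{0\le j<n/L}\gamma^{jL}\langle\theta,v_j(\gamma)\rangle,\qquad v_j\in\mathcal V,\tag{5}$$
*can be covered by $Z$ intervals of length $\varepsilon D$.*

*Proof.* Put
$$H=(dL2^b)^d,\qquad z_0=\Big\lfloor C_0\sqrt{d(L-1)\log(2H)}\Big\rfloor,$$
$$K=Hn^{2z_0+2},\qquad Z=20ndK^2(2n+1)^d.$$
Since $\log H\le2dB$, the number $Z$ has the stated size. The sums (5) lie in $[-2nD,2nD]$, so $8nK$ intervals suffice if $\varepsilon>1/(2K)$. Assume from now on that $\varepsilon K\le1/2$. Let $e\le d$ be the rank of $\mathcal V$ over $\mathbb Q(x)$. If $e=0$, every sum is zero, so assume $e\ge1$.

*Step 1: determinants.* Choose $e$ coordinates such that projection onto them is injective on the span of $\mathcal V$. For $v_1,\dots,v_e\in\mathcal V$, let $\Delta[v_1,\dots,v_e]\in\mathbb Z[x]$ be the determinant of their projections. Its degree is at most $d(L-1)\le n^2$, and $\|\Delta\|_1\le e!\,(L2^b)^e\le H$.

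Let $z$ be the least order of vanishing at $1$ among the nonzero determinants. By (4), $z\le z_0$. Every quotient $\widetilde\Delta=\Delta/(1-x)^z$ is an integer polynomial. An exact division by $1-x$ replaces the coefficients by their partial sums, so it multiplies $\|\cdot\|_1$ by at most $n^2$. Hence $\|\widetilde\Delta\|_1\le K/n^2$, and the derivative of $\widetilde\Delta$ is bounded by $K$ on $[0,1]$. Therefore
$$|\widetilde\Delta(1)|\le K,\qquad|\widetilde\Delta(\gamma)-\widetilde\Delta(1)|\le\varepsilon K.\tag{6}$$

*Step 2: a basis.* Choose $v_1^*,\dots,v_e^*\in\mathcal V$ to maximise $|\widetilde\Delta(1)|$. Write $\widetilde\Delta^*$ for their quotient, and put $\kappa=|\widetilde\Delta^*(1)|$. By the choice of $z$, $\kappa$ is an integer in $[1,K]$. By (6), $|\widetilde\Delta^*(\gamma)|\ge1/2$.

By Cramer's rule, each $v\in\mathcal V$ satisfies
$$v(x)=\sum_{i=1}^e\lambda_i(v;x)\,v_i^*(x),\qquad\lambda_i(v;x)=\frac{\widetilde\Delta_i(x)}{\widetilde\Delta^*(x)},$$
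where $\widetilde\Delta_i$ is obtained by putting $v$ in place of $v_i^*$. This identity may be evaluated at $1$ and at $\gamma$. Maximality gives $|\lambda_i(v;1)|\le1$. The polynomial $\widetilde\Delta_i-\lambda_i(v;1)\widetilde\Delta^*$ vanishes at $1$, so by (6) its absolute value at $\gamma$ is at most $2\varepsilon K$. It follows that
$$|\lambda_i(v;\gamma)-\lambda_i(v;1)|\le4\varepsilon K.\tag{7}$$

*Step 3: a lattice.* Let $\Gamma$ be the additive group generated by the vectors $\lambda(v;1)\in\mathbb Q^e$ for $v\in\mathcal V$. The $v_i^*$ contribute the unit vectors, so $\mathbb Z^e\subseteq\Gamma\subseteq\kappa^{-1}\mathbb Z^e$. For any $e$ generators,
$$\det\big(\lambda(v_1;1),\dots,\lambda(v_e;1)\big)=\frac{\widetilde\Delta[v_1,\dots,v_e]\,(1)}{\widetilde\Delta^*(1)}\in\kappa^{-1}\mathbb Z.$$
By multilinearity, the determinant of a basis of $\Gamma$ is also a multiple of $1/\kappa$, and it is nonzero. Hence $\mathbb Z^e$ has index at most $\kappa$ in $\Gamma$. So $\Gamma$ has at most $K(2n+1)^d$ points in $[-n,n]^e$.

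*Step 4: the cover.* Let $F_i=\langle\theta,v_i^*(\gamma)\rangle$, so that $|F_i|\le2D$. The sum (5) equals $\sum_{i,j}\gamma^{jL}\lambda_i(v_j;\gamma)F_i$. The vector $y=\sum_j\lambda(v_j;1)$ belongs to $\Gamma\cap[-n,n]^e$. By (7) and the inequality $1-\gamma^{jL}\le n\varepsilon$, the sum differs from $\sum_iy_iF_i$ by at most
$$nd\,(4\varepsilon K+n\varepsilon)\cdot2D\le10ndK\cdot\varepsilon D.$$
Thus $20ndK$ intervals suffice for each $y$, and $Z$ intervals suffice in all. $\square$

### 4.3 Costs of walks with a common outline

**Lemma 4.4.** *Fix $D>0$ and an outline of length at most $n$. Among the costs of walks with this outline, those that are at most $D$ can be covered by $Z$ intervals of length $\varepsilon D$.*

*Proof.* If $\varepsilon>1/(2n)$, then $2n$ such intervals cover $[0,D]$. Otherwise $\gamma^n\ge1/2$.

Fix one walk $w^\circ$ with the given outline and cost at most $D$, and let $w$ be any such walk. Cut both at times $L,2L,\dots$ into pieces $w_j^\circ$ and $w_j$. We have $c(w)=\sum_j\gamma^{jL}c(w_j)$, and all terms are nonnegative. Hence $c(w_j)\in[0,2D]$, and likewise $c(w_j^\circ)\in[0,2D]$.

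Corresponding pieces have equal lengths and equal endpoints. When we subtract their costs using (3), the terms involving $V^\star$ and $\beta$ cancel. So $c(w_j)-c(w_j^\circ)=\langle\theta,v_j(\gamma)\rangle$, where each coefficient of $v_j$ is a difference of two of the integers $\nu_i(s,a)$. It follows that $v_j\in\mathcal V$. After padding with zero vectors, $c(w)-c(w^\circ)$ has the form (5), and Lemma 4.3 applies. $\square$

### 4.4 Proof of Theorem 1.1

Let $\pi_0,\pi_1,\dots$ be the non-optimal policies visited by HPI. For each $t$, choose a state $s_t$ of largest loss, and put $D_t=\ell^{\pi_t}(s_t)>0$. We count the indices $t$ for which $(\pi_t,s_t)$ has a given pattern.

By Lemma 4.1 and (3), $D_t$ is a sum of at most $n$ nonnegative terms of the form $\mu_x\gamma^i\delta(s,a)$ with $i<n$. Its largest term $\xi$ has at most $n^3k$ possible values, and $\xi\le D_t\le n\xi$. Hence at most $2n^4k$ ranges of the form $(D/2,D]$ contain all these $D_t$.

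Fix such a range. For each marked $x$ with $\mu_x>0$, we have $c_x\le D/\mu_x$. If $x$ is stochastic, the pattern fixes $c_x$. Otherwise Lemma 4.4, applied with $D/\mu_x$, confines $\mu_xc_x$ to $Z$ intervals of length $\varepsilon D$. So $D_t$ lies in one of $Z^{4r+2}$ intervals of length $n\varepsilon D$.

By Lemma 2.1, two terms of the sequence $(D_t)$ that lie in $(D/2,D]$ differ by more than $\varepsilon D/2$. Each interval therefore accounts for at most $2n+1$ indices. Summing over ranges and patterns, we find that HPI visits at most
$$1+k^rn^{O(n/L+r+1)}\cdot2n^4k\cdot Z^{4r+2}\cdot(2n+1)$$
policies. This quantity is
$$k^{r+1}\exp\Big(O\Big(\frac nL\log n+h\sqrt{(L-1)B}\,\log n+Bh\Big)\Big).$$
Choose $L=\lceil(n^2/(Bh^2))^{1/3}\rceil$, which lies between $1$ and $n$. Then $n/L$ and $h\sqrt{(L-1)B}$ are both at most $(nBh^2)^{1/3}$. This proves the first bound. The second follows from $B\le2b\log n$. $\square$

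## 5 Lower Bound

Section 5.1 defines a "skeleton" MDP with unrestricted rewards, and Section 5.2 shows that HPI counts in binary on it. In Section 5.3 we construct short reward sequences that imitate the skeleton's rewards. The parameters are chosen in Section 5.4. We write $\mathrm{bit}_i(t)$ for the $i$-th least significant bit of $t$.

### 5.1 The skeleton

A *NOR network* is a finite set of gates, each with two (possibly equal) gates as inputs. A configuration $x^t$ assigns a bit to each gate. In the next configuration, $x^{t+1}(v)=1$ exactly when both inputs of $v$ are $0$ in $x^t$.

**Lemma 5.1.** *For $N\ge3$, there are a NOR network with $O(N\log N)$ gates, a configuration $x^0$, and gates $o_1,\dots,o_N$ such that $x^t(o_i)=1-\mathrm{bit}_i(t+1)$ for all $t\ge0$ and $i\le N$.*

*Proof.* Arithmetic is modulo $2^N$. The parallel-prefix adder (Kogge and Stone 1973) computes $(y,y')\mapsto(y+y',y')$ with a layered circuit of fan-in two, width $O(N)$ and depth $O(\log N)$. If every bit is carried together with its complement, AND and OR gates suffice. Replace each layer by two NOR layers, using
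$$\mathrm{AND}(p,q)=\mathrm{NOR}(\mathrm{NOR}(p,p),\mathrm{NOR}(q,q)),$$
$$\mathrm{OR}(p,q)=\mathrm{NOR}(\mathrm{NOR}(p,q),\mathrm{NOR}(p,q)).$$
Let $E$ be the resulting depth, and identify the output layer $E$ with the input layer $0$.

Initialise layer $0$ to $(1,E)$. For $0<t<E$, initialise layer $E-t$ to the values it takes on input $(t+1-E,E)$. Layer $0$ then holds $(t+1,E)$ at each time $t<E$. One trip round the network takes $E$ steps and adds $E$, so the same holds for all $t$. Let $o_i$ be the gate of layer $0$ that holds the complement of bit $i$ of the first number. $\square$

**Wires.** A *wire* of length $\lambda$ consists of states $y_1,\dots,y_\lambda$ placed above an existing state $y_0$, its *base*. The state $y_\lambda$ is its *top*. The wire has a *penalty* $\omega>0$, and each $y_j$ has a *target* state. At $y_j$, the action *forward* leads to $y_{j-1}$ with reward $0$. The action *link* leads to the target with reward $-\omega$. Under a policy, the wire is *whole* if all its states choose forward.

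**Parameters.** Fix $N\ge3$ and $1\le m\le N$. Split the indices $1,\dots,N$ into $G=\lceil N/m\rceil$ consecutive *blocks* of size $m$, the last possibly shorter. The skeleton will have $n_0=O(N\log N)$ states. Its rewards are drawn from any positive *scales* $\sigma_1,\dots,\sigma_{2m+2}$ that satisfy
$$\sigma_{j+1}\ge3n_0\,\sigma_j.\tag{8}$$
Put $\eta=\sigma_1/\sigma_{2m+2}$.

**States.** The skeleton has two identical *sides*, $0$ and $1$. Side $X$ has the following parts. Unspecified rewards are $0$.

1. *Anchor.* The state $c_X$ has two actions. *Exit* leads to the other anchor, and *loop* leads to the timer of side $X$.

2. *Gate wires.* Each gate $v$ of the network in Lemma 5.1 has a wire of length $6$, with base $c_X$ and penalty $\sigma_{m+1}$. The target of $y_1,y_2,y_3$ is the top of the wire of the first input of $v$ on the other side. The target of $y_4,y_5,y_6$ is defined likewise from the second input.

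3. *Stages.* Stage $i\in\{1,\dots,N\}$ has a *bit wire* of length $6$, all of whose targets are the top of the wire of $o_i$ on the other side. It also has a *selector* state with two actions. *Take* leads to the top of the bit wire. *Skip* leads through six single-action states to the base of the bit wire. If $i$ is the $a$-th index of its block, take earns $\sigma_a$ and the wire has penalty $\sigma_{m+1+a}$. If $a>1$, the base of the wire is the selector of stage $i-1$.

4. *Entries.* Block $j$ has an *entry* state with a single action. With probability $\eta^{G-j}$, it leads to the last selector of the block. Otherwise it leads along a bypass of single-action states, seven for each stage of the block, to the base of the block's first bit wire. That base is the entry of block $j-1$, or $c_X$ if $j=1$.

5. *Timer.* This is a wire of length $1$. Its base is the entry of block $G$, its target is the other anchor, and its penalty is $\sigma_{2m+2}$.

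The branching of the skeleton is $2(G-1)$.

A side *shows* $t$ if selector $i$ takes exactly when $\mathrm{bit}_i(t)=1$, and every taken bit wire is whole. The side is *closed* if, in addition, its timer is whole and its anchor loops.

On a closed side, every trip from the anchor back to itself lasts $\Lambda=7N+G+2$ steps. If the side shows $t$, the average reward per step, or *gain*, is
$$g_t=\frac1\Lambda\sum_{i=1}^NW_i\,\mathrm{bit}_i(t),$$
where $W_i=\eta^{G-j}\sigma_a$ when $i$ is the $a$-th index of block $j$. By (8) and the choice of $\eta$, we have $W_{i+1}\ge2W_i$. Hence
$$0<g_1<g_2<\dots<g_{2^N-1}\le\sigma_m.$$

### 5.2 The run of HPI on the skeleton

We call the rewards above *nominal*. The goal of this subsection is the following statement.

**Proposition 5.2.** *There is a starting policy from which HPI visits at least $2^N$ policies of the skeleton, whenever the discount factor is sufficiently close to $1$ and the rewards are sufficiently close to nominal.*

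All limits below are taken as $\gamma\to1$ and the rewards simultaneously tend to their nominal values. Gains and penalties always refer to nominal rewards. An action *wins* under a policy if its Q-value is strictly larger than that of the other action throughout some neighbourhood of the limit. There are finitely many policies, so one neighbourhood serves for every comparison we make.

The vector $(1-\gamma)V^\pi$ tends to the vector of gains of $\pi$. Values never decrease under HPI, so near the limit gains never decrease either. Our starting policy will have positive gain at every state, and we consider only such policies from now on.

A cycle of transitions that avoids both anchors must lie within the gate wires and use a link. It would have negative gain, so our policies have no such cycle. Every trajectory therefore reaches an anchor without repeating a state.

**Destinations and prices.** Fix a policy $\pi$. Take an action at some state and follow $\pi$ thereafter. The first anchor reached is the *destination* of the action, and the expected total penalty paid on the way is its *price*. A non-anchor state has the destination and price of its action under $\pi$. An anchor, viewed as a state, is its own destination and has price $0$.

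Only two kinds of policies will arise. In both, some side $X$ is closed and shows a number $t\ge2$. Let $Y$ be the other side.

- The policy is *split* if $Y$ is closed and shows $t-1$. Destinations are then not random, since no trajectory from an entry uses a link.
- The policy is *merged* if $c_Y$ exits.

We use two rules of comparison.

**(R1)** *Under a split policy, an action with destination $c_X$ wins against an action with destination $c_Y$.* This holds because $g_t>g_{t-1}$.

**(R2)** *Suppose that the policy is merged, or that it is split and both actions have the same destination.* Both actions then lead to the same looping anchor $c$, whose gain is some $g\in(0,\sigma_m]$. The arrival time $\tau\ge1$ is at most $n_0$, and
$$Q^\pi(s,a)-V^\pi(c)=\mathbb E\sum_{i<\tau}\gamma^i\big(R(s^i,a^i)-(1-\gamma)V^\pi(c)\big)\ \longrightarrow\ \mathbb E\sum_{i<\tau}\big(R(s^i,a^i)-g\big).$$
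Call this limit the *score* of the action. *The action with the larger score wins.* A score differs from minus the price by at most $n_0\sigma_m$. So by (8), *an action whose price is lower by at least $\sigma_{m+1}$ wins.*

We also need the following estimate for a wire of penalty $\omega$:
$$\text{the price of its base is at most }\omega-\sigma_{m+1}.\tag{9}$$
For a gate wire, the base is an anchor, and (9) is immediate. For a bit wire or timer, put $\omega'=\omega/(3n_0)\ge\sigma_{m+1}$. Before reaching an anchor, a trajectory from the base pays at most $n_0$ gate penalties, each at most $\omega'$. It pays at most one bit-wire penalty. The bit wires it can meet in the same block (block $G$, for the timer) have penalty at most $\omega'$. The stages of each lower block are entered with probability at most $\eta$, so that block contributes at most $\eta\sigma_{2m+2}=\sigma_1\le\omega'$. The price is thus at most $(2n_0+1)\omega'\le\omega-\omega'$, which proves (9).

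**Lemma 5.3.** *Consider one iteration of HPI, and a wire. If the current policy is merged, or if it is split and the wire is on side $X$, then:*

*(a) if $y_1,\dots,y_{j-1}$ choose forward (a vacuous condition for $j=1$), then $y_j$ chooses forward next;*

*(b) if $j\ge2$, and $y_{j-1}$ links and has the same target as $y_j$, then $y_j$ links next;*

*(c) the selector of a bit wire takes next if the wire is whole, and skips next if the top links.*

*If the policy is split and the wire is on side $Y$, then:*

*(d) if $y_1,\dots,y_{j-1}$ choose forward, then $y_j$ links next exactly when its target has destination $c_X$.*

*If the policy is merged, then:*

*(e) the price of a state of a gate wire does not increase.*

*Proof.* (a) Forward has the price of the base, while link has price at least $\omega$. In the split case, forward has destination $c_X$. So forward wins, either by (R1) or by (R2) and (9).

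(b) Both actions pay the same penalty and reach the same target, but forward takes one more step. Its score is lower by $g>0$.

(c) If the wire is whole, both actions reach the base in seven steps, and take earns more. If the top links, take has price at least $\omega$, while skip has the price and destination of the base. So skip wins, as in (a).

(d) Forward has destination $c_Y$ and the price of the base. If the target has destination $c_X$, link wins by (R1). Otherwise forward wins by (R2) and (9).

(e) On gate wires, all prices are integer multiples of $\sigma_{m+1}$. By (R2), each state there chooses an action of least price under the current policy. The claim follows by induction along the trajectories of the new policy, working backwards from the anchors. $\square$

*Proof of Proposition 5.2.* For $2\le t\le2^N-1$, let $X=t\bmod2$ and $Y=1-X$. Say that a policy satisfies $I(t)$ if the following hold.

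1. Both sides are closed, $X$ shows $t$, and $Y$ shows $t-1$.
2. In each wire of length $6$, the states $y_1,y_2$ choose forward if the wire is on $X$, and $y_1,\dots,y_5$ choose forward if it is on $Y$.
3. In each skipped bit wire of $X$, the states $y_3,\dots,y_6$ link.
4. The wire of gate $v$ on $X$ is whole if $x^t(v)=1$. Otherwise its top has destination $c_Y$.

For the starting policy, set the anchors and selectors as $I(2)$ requires. In the skipped bit wires of side $0$, and in its gate wires with $x^2(v)=0$, let exactly $y_3,\dots,y_6$ link. Make every other wire whole. This policy satisfies $I(2)$, and every state has gain $g_1$ or $g_2$.

We show that for $t<2^N-1$, three iterations lead from $I(t)$ to $I(t+1)$. The policy is split before the first iteration. We verify along the way that it is merged before the second and the third.

*Side $X$, in all three iterations.* In the first iteration, the anchor keeps looping by (R1). In the other two it does so by (R2), since loop has score $0$ and exit has score $-2g_t$. Whole wires stay whole by (a). By condition 3 and (b), the top of each skipped bit wire links before each of the three iterations. So by (c), no selector changes. Thus $X$ stays closed and shows $t$. By (a), the states $y_1,\dots,y_5$ of each of its wires of length $6$ choose forward at the end.

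*Side $Y$, first iteration.* The anchor exits by (R1), so the new policy is merged. By condition 2 and (d), each wire state links exactly if its target had destination $c_X$. Condition 4 and Lemma 5.1 now give the following.

- The timer links.
- Bit wire $i$ is whole if $\mathrm{bit}_i(t+1)=1$. Otherwise all six of its states link.
- The wire of gate $v$ is whole if $x^{t+1}(v)=1$. Otherwise at least one of its halves, $\{y_1,y_2,y_3\}$ or $\{y_4,y_5,y_6\}$, links entirely. In that case every chosen link leads to a whole gate wire of $X$, so the top has price exactly $\sigma_{m+1}$.

*Side $Y$, second iteration.* Loop has price $\sigma_{2m+2}$ and exit has price $0$. So the anchor still exits, and the policy remains merged. By (a), whole wires stay whole and the timer becomes whole. By (c), side $Y$ now shows $t+1$.

*Side $Y$, third iteration.* Loop returns to $c_Y$ after $\Lambda$ steps without penalty, and then exits. Its score exceeds that of exit by $\Lambda(g_{t+1}-g_t)>0$, so the anchor loops. By (a), (b) and (c), whole wires stay whole and no selector changes. Thus $Y$ is closed and shows $t+1$.

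It remains to check $I(t+1)$, in which the sides exchange roles. Condition 1 has been shown. For the wires of $Y$, conditions 2 and 3 follow from two applications of (a) and (b) after the first iteration. For condition 4, the wires with $x^{t+1}(v)=1$ have stayed whole. Suppose $x^{t+1}(v)=0$. By (b), the highest state of a half that linked after the first iteration still links. So the trajectory from the top uses at least one link before reaching an anchor. By (e), it uses exactly one. Its destination is therefore $c_X$, as required.

HPI thus performs at least $3(2^N-3)\ge2^N$ iterations. $\square$

### 5.3 Many scales from short reward sequences

Pigeonhole arguments are the classical source of polynomials with small coefficients and a high-order zero at $1$ (see Borwein, Erdélyi and Kós 1999). We need many such polynomials, with the *same* order of vanishing and well-separated leading terms. We obtain them from the upper bound (4).

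**Lemma 5.4.** *There is an absolute constant $c_1>0$ with the following property. For all integers $L,b\ge1$ and $\rho\ge2$, there exist integers $z\ge0$ and*
$$J\ge c_1\,\frac{b+\sqrt{Lb}}{\log\rho},$$
*positive numbers $\varphi_1,\dots,\varphi_J$ with $\varphi_{j+1}\ge\rho\varphi_j$, and polynomials $P_0,P_{\pm1},\dots,P_{\pm J}$ of degree less than $2L$ with coefficients in $\{0,\dots,2^b-1\}$, such that*
$$\lim_{x\to1}\frac{P_{\pm j}(x)-P_0(x)}{(1-x)^z}=\pm\varphi_j\qquad(1\le j\le J).$$

*Proof.* There are $2^{bL}$ polynomials of degree less than $L$ with coefficients in $\{0,\dots,2^b-1\}$. Expand each in powers of $1-x$. By (4), any two of them differ within the first
$$\zeta=\min\Big\{L,\ \big\lfloor C_0\sqrt{L(b+1)}\big\rfloor+1\Big\}$$
coefficients of this expansion. The prefix tree of these coefficient sequences has depth $\zeta$ and $2^{bL}$ leaves, so some node has at least $2^{bL/\zeta}$ children.

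Hence there are $z\ge0$ and a family $\mathcal A$ of at least $2^{bL/\zeta}\ge2$ of the polynomials that agree modulo $(1-x)^z$ and have distinct coefficients $\varphi(U)$ of $(1-x)^z$. Put $J=\lceil\log|\mathcal A|/\log\rho\rceil$. Since $bL/\zeta=\Omega(b+\sqrt{Lb})$, this $J$ is large enough. Also $|\mathcal A|>\rho^{J-1}$.

Start with $\mathcal A_J=\mathcal A$. Given $\mathcal A_j$ with more than $\rho^{j-1}$ members, let $U_j$ and $U_j'$ maximise and minimise $\varphi$ on it, and put $\varphi_j=\varphi(U_j)-\varphi(U_j')>0$. If $j>1$, divide $[\varphi(U_j'),\varphi(U_j)]$ into $\rho$ equal intervals. One of them contains the $\varphi$-values of more than $\rho^{j-2}$ members, and these members form $\mathcal A_{j-1}$. Then $\varphi_{j-1}\le\varphi_j/\rho$.

Finally, let $F=(2^b-1)(1+x+\dots+x^{L-1})$, and write $[U,U']=U+x^L(F-U')$. Set
$$P_0=[U_1,U_1],\qquad P_j=[U_j,U_j'],\qquad P_{-j}=[U_j',U_j].$$
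These polynomials have coefficients in the required range. The limits follow from the identity $[U,U']-P_0=(U-U_1)-x^L(U'-U_1)$. $\square$

### 5.4 Proof of Theorem 1.2

**Parameters.** Let $\bar u=\min\{u,n/\log^2n\}$. Choose a large absolute constant $C\ge1$, and then a small absolute constant $c>0$. Put
$$L=\Big\lceil\frac{Cn}{\bar u}\Big\rceil,\qquad N=\Big\lfloor\frac{c\,\bar u}{\log n}\Big\rfloor,\qquad m=\Big\lceil\frac{N}{\lfloor r/2\rfloor+1}\Big\rceil,\qquad\rho=3n.$$
Since $u\ge n^{1/3}$, we have $N\ge3$ for large $n$. The skeleton has $n_0=O(N\log N)=O(c\bar u)$ states, so $4Ln_0\le n$ when $c$ is small. It has $G\le\lfloor r/2\rfloor+1$ blocks, so its branching is at most $r$.

Apply Lemma 5.4. We claim that $dJ\ge2m+2$. First, $L\ge C\log^2n$, so $J\ge8$ when $C$ is large. Next, either $bh\ge\bar u/2$ or $nbh^2\ge\bar u^3/8$. In the latter case,
$$h\sqrt{Lb}\ge\sqrt{nbh^2/\bar u}\ge\bar u/3.$$
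In both cases, for small $c$,
$$dJ\ge\frac{c_1\bar u}{3(r+1)\log(3n)}\ge\frac{8N}{r+1}.$$
Averaging the two lower bounds gives $dJ\ge4+4N/(r+1)\ge2m+2$.

Set $\theta_1=1$ and $\theta_{i+1}=\rho\,\theta_i\varphi_J/\varphi_1$ for $i<d$. Listed in lexicographic order of $(i,j)$, the $dJ$ numbers $\theta_i\varphi_j$ grow by a factor of at least $\rho\ge3n_0$ at each step. Use the first $2m+2$ of them as the scales of the skeleton. They satisfy (8).

**The MDP.** Replace each action of the skeleton by a chain of $2L$ transitions through new single-action states. The last transition of the chain has the next-state distribution of the original action, and the others are deterministic. Let $\bar\theta=\sum_i\theta_i$. The rewards along the chain are the coefficients, in order of increasing degree, of

- $\bar\theta P_0$, if the nominal reward is $0$;
- $(\bar\theta-\theta_i)P_0+\theta_iP_{\pm j}$, if the nominal reward is $\pm\theta_i\varphi_j$.

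There are now at most $4Ln_0\le n$ states. Add absorbing states with reward $0$ to reach exactly $n$. Duplicate the action of each single-action state; HPI never switches between duplicates.

The rewards are $(d,b)$-structured with $\beta=0$, and the branching is unchanged. So the MDP belongs to $\mathcal M(n,2,d,b,r)$. If $d=1$, the rewards lie in $\{0,\dots,2^b-1\}$. If $b=1$, each reward is one of the at most $2d+2$ numbers $0$, $\bar\theta$, $\theta_i$ and $\bar\theta-\theta_i$.

**The run.** With discount factor $\gamma$, the discounted reward along the chain of $(s,a)$ can be written as
$$\bar\theta P_0(\gamma)+(1-\gamma)^zR_\gamma(s,a).$$
By Lemma 5.4, $R_\gamma(s,a)$ tends to the nominal reward as $\gamma\to1$. The shift $\bar\theta P_0(\gamma)$ and the positive factor $(1-\gamma)^z$ are common to all actions, and all chains have the same length. Hence HPI makes the same choices as it does on the skeleton with rewards $R_\gamma$ and discount factor $\gamma^{2L}$. For $\gamma$ close enough to $1$, Proposition 5.2 shows that it visits at least $2^N=\exp(\Omega(\bar u/\log n))$ policies. $\square$

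## 6 Conclusion

HPI can be subexponential without finite precision and without determinism. It is enough that the rewards are generated by few real numbers and that few transitions are stochastic. The two resources enter the exponent through the single product $h=d(r+1)$. For $b$-bit DMDPs, the exponent changes from $(nb)^{1/3}$ to $b$ near $b=\sqrt n$. In particular, the term $b$ in the exponent of (1) is necessary, up to logarithmic factors, for $b\le n$.

The upper bound uses HPI only through Lemma 2.1. It therefore applies to any sequence of non-optimal policies whose largest loss contracts by $\gamma$ at each step.

Our bounds leave a polylogarithmic gap in the exponent, and we have not determined the correct dependence on $k$. Also, branching counts the outcomes of stochastic actions. It remains open whether a subexponential bound holds when there are only a few stochastic actions, but each may have $n$ outcomes.

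## References

- Allamigeon, X.; Gaubert, S.; Grand-Clément, J.; and Katz, R. 2026. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.
- Asadi, A.; Chatterjee, K.; Saona, R.; and Svoboda, J. 2024. Deterministic sub-exponential algorithm for discounted-sum games with unary weights. arXiv:2405.02479.
- Borwein, P.; Erdélyi, T.; and Kós, G. 1999. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79.
- Fearnley, J. 2010. Exponential lower bounds for policy iteration. *ICALP*.
- Fearnley, J.; and Savani, R. 2015. The complexity of the simplex method. *STOC*.
- Friedmann, O. 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.
- Gaubert, S.; Grand-Clément, J.; and Katz, R. 2025. Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.
- Gimbert, H.; and Horn, F. 2008. Simple stochastic games with few random vertices are easy to solve. *FoSSaCS*.
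- Grand-Clément, J.; and Petrik, M. 2023. Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036.
- Hansen, T. D.; Miltersen, P. B.; and Zwick, U. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60.
- Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.
- Kogge, P. M.; and Stone, H. S. 1973. A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Trans. Computers* C-22.
- Mansour, Y.; and Singh, S. 1999. On the complexity of policy iteration. *UAI*.
- Mukherjee, D.; and Kalyanakrishnan, S. 2025. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. arXiv preprint, May 2025.
- Post, I.; and Ye, Y. 2015. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.* 40.
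- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.
- Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41.
- Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36.
- Zhong, H.; and Ye, Y. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
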